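\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Goff}{G_{\mathrm{off}}}
\newcommand{\ud}{\underline d}

\begin{document}
\title{Optimal Regret Without Constraint Violation For\\ Online Chance Constrained Resource Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the optimal regret of the online resource allocation problem (RAP) with Gaussian chance constraints and conditional expectation constraints. For $n$ bounded i.i.d.\ requests, Chen et al.\ proved $O(\sqrt n)$ regret together with $O(\sqrt n)$ constraint violation, which is the order of the safety margin itself. Under the same assumption, we give algorithms that never violate a constraint and prove matching lower bounds. First, the minimax regret is $\Theta(\sqrt{n(1+\psi)})$ for every safety factor $0\le\psi\le n^{1/3}$. Next, for every fixed distribution the optimal regret is $(\Gamma+o(1))\sqrt n$, where $\Gamma$ is given by a Gaussian control problem. An algorithm that does not know the distribution attains this constant to any prescribed accuracy. Finally, we characterize when $\Gamma=0$. For every distribution and almost every capacity vector, one algorithm has regret $o(\sqrt n)$. In contrast, $\Gamma>0$ for a known distribution with two request types, a setting in which linear constraints allow constant regret.
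\end{abstract}

\section{Introduction}
\subsection{Background}
In the online RAP, $n$ requests arrive in sequence and compete for $m$ resources. Each request must at once be rejected or served by one of $k$ schemes. In applications such as order fulfillment, only a forecast of the consumption is available at that moment. Chen et al.~\cite{chen22} model the consumption as Gaussian and impose chance constraints and conditional expectation constraints. Both reduce to one requirement for each resource: the total mean plus $\psi_j$ total standard deviations must fit in the capacity.

Their main theorem \cite[Theorem 4]{chen22} bounds the expected regret and the expected violation of an online primal-dual (OPD) algorithm by $O(\sqrt n)$. The proof linearizes the standard deviation, with an error bound of order $\psi\sqrt n$, where $\psi=\max_j\psi_j$. An error of this size can use up the whole safety margin, so the theorem does not certify the prescribed confidence level. Reserving the largest possible margin restores feasibility, with regret $O((1+\psi)\sqrt n)$. This paper asks how small the regret of a feasible algorithm can be.

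\subsection{Related Works}
To our knowledge, the bounds of \cite{chen22} and its conference version \cite{chen23} are the best available for this model. The corrections proposed there to reduce the violation are heuristic.

Much more is known for linear constraints. Dual descent has regret $O(\sqrt n)$ \cite{lsy,blm}, and this order is unavoidable when the distribution may depend on $n$ \cite{ag}. With finitely many request types, one re-optimization gives $o(\sqrt n)$ \cite{rw}. Constant regret is then possible without non-degeneracy \cite{vb}, even by a first-order method that learns the distribution \cite{lz}. For continuous distributions, logarithmic and other rates below $\sqrt n$ hold under regularity conditions \cite{ly,cw,zhang}. Convex constraints and concave regularizers are treated in \cite{ad,ma}.

These results do not cover our problem. For binary decisions the total variance is linear, so the constraint function is \emph{concave} in the accumulated means and variances. This structure is familiar from chance constrained knapsack and bin packing \cite{gr,cohen}. It rewards concentrating the variance on a few resources, and an online algorithm must choose those resources before it has seen the demand.

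Several tools below are borrowed. We use the OPD algorithm of \cite{lsy}, stopped as in \cite{blm}, and Blackwell's approachability rule \cite{blackwell}, whose connection with online allocation is discussed in \cite{ad}. Learning once and committing is the scheme of \cite{dh}, and correcting capacities once near the end is the idea of \cite{rw}. Our expansion of the offline optimum is in the spirit of \cite{shapiro}. Gaussian control limits are classical in queueing \cite{harrison}.

\subsection{Main Contributions}
All results hold under the assumption of \cite{chen22}, with no density, finite support or non-degeneracy condition. Our algorithms satisfy the constraints on every input.
\begin{enumerate}
\item[(1)] The minimax regret is $\Theta(\sqrt{n(1+\psi)})$ for $0\le\psi\le n^{1/3}$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). For a small overflow probability $\epsilon$ in this range, the rate is $\sqrt n\log^{1/4}(1/\epsilon)$.
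\item[(2)] For every distribution we identify the optimal coefficient $\Gamma$ of $\sqrt n$. No policy improves on it, even with knowledge of the distribution. It can be approached arbitrarily closely without that knowledge (Theorem~\ref{thm:constant}).
\item[(3)] We give a necessary and sufficient condition for $\Gamma=0$ (Theorem~\ref{thm:zero}). A single algorithm has regret $o(\sqrt n)$ for every distribution and almost every capacity vector (Theorem~\ref{thm:generic}). An example shows that ``almost every'' cannot be replaced by ``every''.
\end{enumerate}
Section~\ref{sec:model} sets up the model and the control problem. Section~\ref{sec:alg} gives the algorithms and their guarantees, Section~\ref{sec:ex} gives the example, and Section~\ref{sec:con} concludes. The proofs are in the appendices.

\section{Model Description}\label{sec:model}
\subsection{Chance Constrained Problem}
Request $t$ is a list $\xi_t=(y_{t1},\dots,y_{tk})$. In $y_{tl}=(c_{tl},a_{tl},v_{tl})$, the number $c_{tl}$ is the revenue of scheme $l$, and $a_{tl},v_{tl}\in\mathbb R^m$ are the means and variances of its consumption. Rejection is scheme $0$, with $y_{t0}=0$. We drop the index $t$ for a generic request. Given choices $l_1,l_2,\dots$, write
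\[
(R_t,A_t,V_t)=\sum_{i\le t}y_{il_i},\qquad \sigma(V)=\big(\psi_j\sqrt{V_j}\big)_{j\le m}.
\]
The offline problem is
\begin{equation}\label{eq:ccp}
\OPT_n=\max_{l_1,\dots,l_n}\{R_n:\ A_n+\sigma(V_n)\le nd\}.
\end{equation}
This is the integer second-order cone program of \cite{chen22}, whose value is called $\hat R_n^{ISOCP}$ there. Only the diagonals of their covariance matrices matter, since at most one scheme is chosen. A chance constraint of level $\eta_j$ has $\psi_j=\Phi^{-1}(\eta_j)$, and their normalized conditional expectation constraint only changes the value of $\psi_j$. We take $\psi_j\ge0$ and put $\psi=\max_j\psi_j$. After a change of units, their assumption is as follows.

\begin{assumption}\label{ass}
(a) The requests are i.i.d.\ with distribution $\cP$. (b) Revenues and mean consumptions lie in $[-1,1]$, and variances lie in $[0,1]$. (c) The vector $d$ is fixed and $\ud=\min_jd_j>0$.
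\end{assumption}

An online policy knows $n$, $d$ and the $\psi_j$, and may randomize. It is \emph{feasible} if it satisfies the constraint of \eqref{eq:ccp} on every input obeying (b). The remaining requests might all be zero, so this is equivalent to
\begin{equation}\label{eq:prefix}
A_t+\sigma(V_t)\le nd\qquad\text{for all }t\le n.
\end{equation}
For nonnegative mean consumptions, \eqref{eq:prefix} already follows from the case $t=n$. The regret is $\Reg_n=\E[\OPT_n-R_n]$.

We write $|\cdot|$ for the Euclidean norm and $d_H$ for the Hausdorff distance. Constants $C$ depend only on $m,k,d$ unless stated otherwise. The map $\sigma$ is monotone and subadditive, and $|\sigma(u)-\sigma(u')|\le C\psi|u-u'|^{1/2}$.

\subsection{Relaxed Linear Problem}
A \emph{rule} assigns to each request a probability vector $x(\xi)$ on $\{0,\dots,k\}$. Let $S$ be the set of the means $s=(r,\alpha,u)=\E\sum_lx_l(\xi)y_l$ of all rules. It is compact and convex and contains $0$. For $\beta>0$ and $p\ge0$ define
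\begin{gather*}
F(\beta)=\max\{r:s\in S,\ \alpha\le\beta\},\qquad F^*=F(d),\\
\phi(p,\xi)=p\cdot d+\max_{0\le l\le k}(c_l-p\cdot a_l),\qquad D(p)=\E\phi(p,\xi).
\end{gather*}
Let $S^*$ be the optimal set of $F(d)$, and let $U=\{u:s\in S^*\}$. Let $\Lambda$ be the set of minimizers of $D$ on $\mathbb R^m_+$. Since $0\in S$ is strictly feasible, convex duality \cite{rock} gives $\min D=F^*$ and
\begin{equation}\label{eq:dir}
F(d+z)=F^*+\min_{p\in\Lambda}p\cdot z+o(|z|).
\end{equation}
Also $p\cdot d\le1$ on $\Lambda$, because $D(p)\ge p\cdot d$ and $D(0)\le1$.

Let $I(p,\xi)$ be the set of maximizing schemes in $\phi(p,\xi)$. Let $S(p)$ be the set of means of rules supported on $I(p,\xi)$. For $s\in S$,
\begin{equation}\label{eq:face}
r+p\cdot(d-\alpha)\le D(p),\quad\text{with equality exactly when }s\in S(p).
\end{equation}
In particular, $s\in S^*$ and $p\in\Lambda$ imply $s\in S(p)$ and $p\cdot(d-\alpha)=0$.

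Let $p^\circ$ be the Steiner point of $\Lambda$. We use two facts about the Steiner point of a compact convex set: it lies in the relative interior, and it is continuous in $d_H$ \cite{schneider}. Let $\Pi$ be the orthogonal projection onto $L=\operatorname{span}(\Lambda-p^\circ)$. Define
\[
\zeta(\xi)=\Pi(d-a_l)\ \text{ for }l=\min I(p^\circ,\xi),\qquad
\Sigma=\E\,\zeta\zeta^\top,\qquad W_n=\frac1{\sqrt n}\sum_{t\le n}\zeta(\xi_t),
\]
\begin{equation}\label{eq:H}
H(z,u)=\min_{p\in\Lambda}\big\{(p-p^\circ)\cdot z-p\cdot\sigma(u)\big\}.
\end{equation}
The function $H$ measures the joint effect on revenue of a demand fluctuation $z$ and an average variance $u$.

\begin{prop}\label{prop}
Under Assumption~\ref{ass}, $\E\zeta=0$. For almost every $\xi$, all $p\in\Lambda$ and all $l\in I(p^\circ,\xi)$,
\[
\phi(p,\xi)=\phi(p^\circ,\xi)+(p-p^\circ)\cdot\zeta(\xi),\qquad \Pi(d-a_l)=\zeta(\xi).
\]
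Almost surely, every feasible solution of \eqref{eq:ccp} satisfies
\begin{equation}\label{eq:path}
R_n\le\sum_{t\le n}\phi(p^\circ,\xi_t)+\sqrt n\,H(W_n,V_n/n).
\end{equation}
In particular, $\E\,\OPT_n\le nF^*$.
\end{prop}
\begin{proof}See Appendix~\ref{app:prop}.\end{proof}

\subsection{Gaussian Control Problem}
A \emph{$K$-stage plan} is a random sequence $(s_1,\gamma_1,\dots,s_K,\gamma_K)$ with the following properties. A bar denotes an average over the $K$ stages.
\begin{enumerate}
\item[(a)] Each $\gamma_i$ has law $N(0,\Sigma/K)$ and is independent of the entries that precede it.
\item[(b)] Almost surely, $s_i\in S$ for all $i$, $\frac1K\sum_{i\le h}\alpha_i\le d$ for all $h\le K$, and $\bar r=F^*$.
\end{enumerate}
Thus $\bar s\in S^*$, and $Z=\sum_i\gamma_i$ has law $N(0,\Sigma)$. Put
\begin{equation}\label{eq:Gamma}
G_K=\sup_{\text{plans}}\E H(Z,\bar u),\qquad
\Goff=\E\max_{u\in U}H(Z,u),\qquad
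\Gamma=\Goff-\lim_{K\to\infty}G_K .
\end{equation}
The limit exists by Theorem~\ref{thm:constant}. The number $\Gamma\ge0$ is the cost of having to accumulate the variance while $Z$ is still being revealed.

\section{Solution Algorithms}\label{sec:alg}
\subsection{Basic Routines}
A hat marks an object computed from the empirical distribution of a sample. The average of any choices made on the sample lies in $\hat S$. For a sample of size $N$, define
\[
\delta_N=\max\Big\{d_H(\hat S,S),\ \sup_{p\ge0}d_H(\hat S(p),S(p))\Big\}.
\]
Our algorithms are built from three routines, none of which uses $\cP$.
\begin{itemize}
\item $\mathrm{OPD}(\beta,N)$ handles $N$ requests. Put $\beta'=\min(\beta,\one)$ and $p_1=0$. Choose $l_t\in I(p_t,\xi_t)$ and set $p_{t+1}=(p_t+(a_{tl_t}-\beta')/\sqrt N)^+$. From the first choice that would break $A_t\le N\beta$, reject all requests.
\item $\mathrm{Track}(s)$ chooses $l_t$ to minimize $Q_{t-1}\cdot y_{tl}$, where $Q_t=\sum_{i\le t}(y_{il_i}-s)$. The variant $\mathrm{Track}(s,p)$ minimizes only over $l\in I(p,\xi_t)$.
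\item The \emph{guard} follows an algorithm until a choice would break \eqref{eq:prefix}, and rejects that request and all later ones. A guarded algorithm is feasible.
\end{itemize}
In the first two routines, time and sums are counted from the start of the call.

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{ass}, the following hold.
\begin{enumerate}
\item[(a)] $\E\delta_N^4\le C/N^2$.
\item[(b)] If $\beta\ge d/2$, the expected revenue of $\mathrm{OPD}(\beta,N)$ is at least $NF(\beta)-C\sqrt N$.
\item[(c)] If $s$ is within distance $\delta$ of $S$, then $\mathrm{Track}(s)$ satisfies $|Q_t|\le\delta t+X$ for all $t\le N$, where $X\ge0$ and $\E X^2\le CN$. The same holds for $\mathrm{Track}(s,p)$ with $S(p)$ in place of $S$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:basic}.\end{proof}

\subsection{Learn-and-Commit Algorithm for the Worst Case}
Algorithm~\ref{alg1} keeps the square root in the constraint and commits to one target. It uses the penalized revenue
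\[
\Psi(s)=r-\frac2{\ud}\,e(s),\qquad e(s)=\max_j\Big(\alpha_j+\psi_j\sqrt{u_j/n}-d_j\Big)^+ .
\]
Learning for $\tau$ rounds leaves an estimation loss of order $n/\sqrt\tau$. It may also place variance on the wrong resources, at a cost of order $\psi\sqrt\tau$. The choice of $\tau$ balances these terms.

\begin{algorithm}[ht]
\caption{Learn-and-Commit Algorithm (run under the guard)}\label{alg1}
Set $\tau=\lceil n/(2+2\psi)\rceil$ and run $\mathrm{OPD}(d,\tau)$ on the first $\tau$ requests\;
Compute $\hat S$ from these requests and a maximizer $\hat s$ of $\Psi$ on $\hat S$\;
Run $\mathrm{Track}(\hat s)$ on the remaining requests\;
\end{algorithm}

\begin{thm}\label{thm:upper}
Under Assumption~\ref{ass}, if $\psi\le n^{1/3}$, then Algorithm~\ref{alg1} is feasible and
\[
\Reg_n\le C\sqrt{n(1+\psi)} .
\]
\end{thm}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\begin{thm}\label{thm:lower}
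Let $m=2$, $k=8$ and $d=(\frac12,\frac12)$. There are absolute constants $c_0,n_0>0$ such that the following holds whenever $n\ge n_0$ and $\psi_1=\psi_2=\psi\in[0,n^{1/3}]$. For every feasible policy, some distribution satisfying Assumption~\ref{ass} gives
\[
\Reg_n\ge c_0\sqrt{n(1+\psi)} .
\]
\end{thm}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\subsection{Adaptive Algorithm for a Fixed Distribution}
We now fix $\cP$ and the $\psi_j$ and let $n$ grow. To reach the constant $\Gamma$, an algorithm must move variance between resources in response to demand, while losing only $o(\sqrt n)$ in doing so. It must therefore find the schemes that tie at an optimal price. This is delicate because $S(p)$ is discontinuous in $p$: an accurate estimate of $p^\circ$ may have none of the required ties. We choose the price and the plan together.

Fix $K\ge2$, and put $N=\lfloor n/(K+2)\rfloor$, $T=KN$ and $\rho=K/\sqrt N$. Split the requests into blocks $0,\dots,K+1$ of length $N$, and reject those left over. From block $0$ compute
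\[
\hat\Lambda=\{p\ge0:\hat D(p)\le\min\hat D+N^{-1/4}\}
\]
and its Steiner point $\tilde p$. Let $\hat\Sigma$ be the block average of $(d-a_l)(d-a_l)^\top$ with $l=\min I(\tilde p,\xi)$. Define $\hat H$ by \eqref{eq:H} with $\hat\Lambda,\tilde p$ in place of $\Lambda,p^\circ$.

For $p\in\hat\Lambda$, call $(s_1,\dots,s_K)\in\hat S(p)^K$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\frac1K\sum_{i\le h}\alpha_i\le d+\rho\one\quad(h\le K),\qquad
\bar\alpha_j\ge d_j-\rho\quad\text{whenever }p_j>0.
\end{equation}
Set $J^p_K(z,s_{\le K})=\hat H(z,\bar u)$ for admissible sequences and $-\infty$ for the others. With $\hat\gamma\sim N(0,\hat\Sigma/K)$, define
\begin{equation}\label{eq:dp}
J^p_{i-1}(z,s_{<i})=\max_{s_i\in\hat S(p)}\E J^p_i(z+\hat\gamma,s_{\le i}),\qquad \hat G(p)=J_0^p(0).
\end{equation}
The value $J_i^p$ is finite exactly when $s_{\le i}$ has an admissible extension. The maxima are attained by compactness and upper semicontinuity, and all selections are taken to be measurable. At a minimizer $p$ of $\hat D$, the value $\hat G(p)$ is finite, since repeating an optimal solution of $\hat F(d)$ is admissible.

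\begin{algorithm}[ht]
\caption{Adaptive Algorithm with $K$ Stages (run under the guard)}\label{alg2}
Run $\mathrm{OPD}(d,N)$ on block $0$\;
Choose $\hat p\in\hat\Lambda$ maximizing $\hat G(p)-|p-\tilde p|$ to within $1/n$, and set $\hat Z_0=0$\;
\For{$i=1,\dots,K$}{
Choose $s_i$ attaining the maximum in \eqref{eq:dp} for $p=\hat p$ and $z=\hat Z_{i-1}$\;
Run $\mathrm{Track}(s_i,\hat p)$ on block $i$\;
Let $g_i$ be the shortest subgradient at $\hat p$ of the average of $\phi(\cdot,\xi_t)$ over block $i$, viewed as a convex function with domain $\mathbb R^m_+$\;
Set $\hat Z_i=\hat Z_{i-1}+Ng_i/\sqrt T$\;}
Define $\beta$ by $N\beta=(K+2)Nd-A_{(K+1)N}-\sigma(V_{(K+1)N}+N\one)$\;
On block $K+1$, run $\mathrm{OPD}(\beta,N)$ if $\beta\ge d/2$, and otherwise reject\;
\end{algorithm}

\begin{thm}\label{thm:constant}
Under Assumption~\ref{ass}, the limit in \eqref{eq:Gamma} exists, and the following hold.
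\begin{enumerate}
\item[(a)] For every $K\ge2$, Algorithm~\ref{alg2} is feasible and
\[
\limsup_{n\to\infty}\frac{\Reg_n}{\sqrt n}\le\Gamma+\frac C{\sqrt K},
\]
where $C$ depends only on $m,k,d,\psi$.
\item[(b)] The infimum of $\Reg_n$ over all feasible policies, including those that know $\cP$, is $(\Gamma+o(1))\sqrt n$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:constant}.\end{proof}

The next theorem decides when the order $\sqrt n$ can be improved.

\begin{thm}\label{thm:zero}
Under Assumption~\ref{ass}, $\Gamma=0$ if and only if a single $u\in U$ maximizes $H(z,\cdot)$ on $U$ for every $z$ in the range of $\Sigma$. In particular, $\Gamma=0$ in each of the following cases:
\begin{enumerate}
\item[(a)] the optimal dual price is unique;
\item[(b)] at most one $\psi_j$ is positive;
\item[(c)] the revenues have a joint density conditionally on the mean consumptions.
\end{enumerate}
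\end{thm}
\begin{proof}See Appendix~\ref{app:zero}.\end{proof}

For almost every capacity vector, no accuracy parameter has to be chosen.

\begin{thm}\label{thm:generic}
Fix the $\psi_j$ and any $\cP$ satisfying Assumption~\ref{ass}. For Lebesgue-almost every $d>0$, Algorithm~\ref{alg2} with $K=2+\lceil\log n\rceil$ is feasible and has $\Reg_n=o(\sqrt n)$.
\end{thm}
\begin{proof}See Appendix~\ref{app:generic}.\end{proof}

\section{A Two-Resource Example}\label{sec:ex}
Let $m=2$, $d=(1,1)$ and $\psi_1=\psi_2=\psi>0$. A request has a type $\omega\in\{1,2\}$. A scheme consists of a \emph{mode} $i\in\{1,2\}$ and an extra consumption $w\in\{0,1\}^2$, and has
\begin{equation}\label{eq:example}
c=5+\min\{4w_1+3w_2,\ 3w_1+4w_2\},\qquad a=\mathbf e_\omega+w,\qquad v=\mathbf e_i ,
\end{equation}
where $\mathbf e_1,\mathbf e_2$ are the unit vectors. Dividing revenues by $12$, means and capacities by $2$, and variances by $4$ gives the normalization of Assumption~\ref{ass} and leaves $\psi$ unchanged. We compute in the original units.

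Let the two types be equally likely. For $\beta$ near $d$,
\[
F(\beta)=5+\min_{p\in\{(4,3),(3,4)\}}p\cdot(\beta-\tfrac12\one).
\]
Indeed, weak duality at these two prices gives the upper bound. It is attained by serving every request and filling the spare capacity, with $w=(1,1)$ as far as possible. Hence $\Lambda$ is the segment between the two prices, and $p^\circ=(\frac72,\frac72)$. Rejection is never in $I(p^\circ,\xi)$ and the mode is free, so $U=\{u\ge0:u_1+u_2=1\}$. Moreover $\zeta=\pm(\frac12,-\frac12)$, and
\[
H((x,-x),u)=\min\big\{x-\psi(4\sqrt{u_1}+3\sqrt{u_2}),\ -x-\psi(3\sqrt{u_1}+4\sqrt{u_2})\big\}.
\]
The only maximizer on $U$ is $(1,0)$ when $x\ge\psi$, and $(0,1)$ when $x\le-\psi$. Theorem~\ref{thm:zero} gives $\Gamma>0$. Thus, for every fixed $\psi>0$, all feasible policies have regret $\Omega(\sqrt n)$ on this one known distribution. For $\psi=0$, constant regret is attainable \cite{lz}.

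\section{Conclusion}\label{sec:con}
The online chance constrained RAP can be solved without constraint violation at minimax regret $\Theta(\sqrt{n(1+\psi)})$. For a fixed distribution, the optimal coefficient of $\sqrt n$ is $\Gamma$. It vanishes exactly when the best allocation of variance can be chosen without seeing the demand fluctuation.

These results concern regret and not running time. Unlike the first-order method of \cite{chen22}, our algorithms solve a nonconvex program or a dynamic program. We have not determined the minimax rate for $\psi>n^{1/3}$, or its dependence on $m$ and $k$. We also leave open whether one policy that does not know $\cP$ can remove the term $C/\sqrt K$ at every capacity vector.

\begin{thebibliography}{99}\small
\bibitem{ad} S. Agrawal and N. R. Devanur. Fast algorithms for online stochastic convex programming. \emph{SODA}, 2015.
\bibitem{ag} A. Arlotto and I. Gurvich. Uniformly bounded regret in the multisecretary problem. \emph{Stochastic Systems}, 9(3), 2019.
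\bibitem{blm} S. Balseiro, H. Lu and V. Mirrokni. The best of many worlds: Dual mirror descent for online allocation problems. \emph{Operations Research}, 71(1), 2023.
\bibitem{blackwell} D. Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.}, 6, 1956.
\bibitem{chen22} Y. Chen, Z. Deng, Z. Chen, Y. Zhou, Y. Chen and H. Hu. Online primal-dual algorithms for stochastic resource allocation problems. arXiv:2203.16818, 2022.
\bibitem{chen23} Y. Chen, Z. Deng, Y. Zhou, Z. Chen, Y. Chen and H. Hu. An online algorithm for chance constrained resource allocation. \emph{ICASSP}, 2023. arXiv:2303.03254.
\bibitem{cw} Y. Chen and W. Wang. Beyond non-degeneracy: Revisiting certainty equivalent heuristic for online linear programming. arXiv:2501.01716, 2025.
\bibitem{cohen} M. C. Cohen, P. W. Keller, V. Mirrokni and M. Zadimoghaddam. Overcommitment in cloud services: Bin packing with chance constraints. \emph{Management Science}, 65(7), 2019.
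\bibitem{dh} N. R. Devanur and T. P. Hayes. The adwords problem: Online keyword matching with budgeted bidders under random permutations. \emph{EC}, 2009.
\bibitem{eg} L. C. Evans and R. F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.
\bibitem{gr} V. Goyal and R. Ravi. A PTAS for the chance-constrained knapsack problem with random item sizes. \emph{Operations Research Letters}, 38(3), 2010.
\bibitem{harrison} J. M. Harrison. Brownian models of queueing networks with heterogeneous customer populations. In \emph{Stochastic Differential Systems, Stochastic Control Theory and Applications}. Springer, 1988.
\bibitem{lz} M. Li and J. Zhang. A first-order learning algorithm for online resource allocation with constant regret. arXiv:2609.05895, 2026.
\bibitem{lsy} X. Li, C. Sun and Y. Ye. Simple and fast algorithm for binary integer and online linear programming. \emph{NeurIPS}, 2020.
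\bibitem{ly} X. Li and Y. Ye. Online linear programming: Dual convergence, new algorithms, and regret bounds. \emph{Operations Research}, 70(5), 2022.
\bibitem{ma} W. Ma, Y. Cao, D. H. K. Tsang and D. Xia. Optimal regularized online allocation by adaptive re-solving. arXiv:2209.00399, 2022.
\bibitem{rw} M. I. Reiman and Q. Wang. An asymptotically optimal policy for a quantity-based network revenue management problem. \emph{Mathematics of Operations Research}, 33(2), 2008.
\bibitem{rock} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{schneider} R. Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. Cambridge University Press, 2014.
\bibitem{shapiro} A. Shapiro. Asymptotic analysis of stochastic programs. \emph{Annals of Operations Research}, 30, 1991.
\bibitem{vw} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
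\bibitem{vb} A. Vera and S. Banerjee. The Bayesian prophet: A low-regret framework for online decision making. \emph{Management Science}, 67(3), 2021.
\bibitem{zhang} J. Zhang. Online resource allocation with continuous random consumption: Regret under degeneracy. arXiv:2607.02196, 2026.
\end{thebibliography}

\appendix
\section{Proof of Proposition~\ref{prop}}\label{app:prop}
For $p\in\Lambda$ and $l\in I(p^\circ,\xi)$,
\begin{equation}\label{eq:sub}
\phi(p,\xi)\ge\phi(p^\circ,\xi)+(p-p^\circ)\cdot\Pi(d-a_l).
\end{equation}
Take $l=\min I(p^\circ,\xi)$ and average. Since $D$ is constant on $\Lambda$, we get $(p-p^\circ)\cdot\E\zeta\le0$. The set $\Lambda-p^\circ$ contains a ball of $L$ about $0$, so $\E\zeta=0$. For this $l$, \eqref{eq:sub} is therefore an equality in expectation. It is then an equality almost surely on a countable dense subset of $\Lambda$, and by continuity on all of $\Lambda$. For any other $l\in I(p^\circ,\xi)$, \eqref{eq:sub} now says that $(p-p^\circ)\cdot(\Pi(d-a_l)-\zeta)\le0$ on $\Lambda$, which forces $\Pi(d-a_l)=\zeta$.

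For a feasible solution and $p\in\Lambda$,
\[
R_n\le R_n+p\cdot(nd-A_n-\sigma(V_n))\le\sum_t\phi(p,\xi_t)-\sqrt n\,p\cdot\sigma(V_n/n).
\]
Minimizing over $p$ gives \eqref{eq:path}. The last claim follows from $H\le0$.\qed

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}
(a) The Hausdorff distance between compact convex sets is the largest difference of their support functions over unit vectors $w$. The support functions of $S$ and $S(p)$ are the means of
\[
\xi\mapsto\max_lw\cdot y_l\qquad\text{and}\qquad\xi\mapsto\max_{l\in I(p,\xi)}w\cdot y_l .
\]
The subgraph of each such function is a fixed Boolean combination of $O(k^2)$ half-spaces. As $w$ and $p$ vary, these functions thus form a uniformly bounded, Borel parametrized VC-subgraph class whose index depends only on $m,k$. For such a class, the largest difference between an empirical mean of $N$ samples and the true mean has $L^4$ norm at most $C/\sqrt N$ \cite[Theorems 2.6.7 and 2.14.1]{vw}.

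(b) We follow the argument of \cite{lsy}. Consider the run without stopping, and put $f_t=a_{tl_t}-\beta'$. Then
\begin{equation}\label{eq:opd}
|p_{t+1}|^2\le|p_t|^2+2p_t\cdot f_t/\sqrt N+4m/N.
\end{equation}
Since $p_t\cdot a_{tl_t}\le c_{tl_t}\le1$, the norm does not increase when $p_t\cdot\beta'\ge1+2m$. Hence $|p_t|\le C$, and $A_t-t\beta'\le\sqrt Np_{t+1}\le C\sqrt N\one$. Stopping therefore affects at most $C\sqrt N$ requests. Summing \eqref{eq:opd} gives $\sum_tp_t\cdot f_t\ge-2m\sqrt N$. Weak duality gives $\E[c_{tl_t}-p_t\cdot f_t\mid p_t]\ge F(\beta')=F(\beta)$. Adding these bounds proves (b).

(c) Let $S'$ be $S$ or $S(p)$, and take $s'\in S'$ with $|s'-s|\le\delta$. Let $q_t$ be $Q_t$ minus its projection onto the ball of radius $\delta t$ about $0$. It is a nonnegative multiple of $Q_t$. Write $y_t=y_{tl_t}$. The point $Q_{t-1}-q_{t-1}+s'-s$ lies in the ball of radius $\delta t$, so
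\[
|q_t|^2\le|q_{t-1}+y_t-s'|^2\le|q_{t-1}|^2+2q_{t-1}\cdot(y_t-s')+C.
\]
The conditional mean $\mu_t$ of $y_t$ given the past minimizes $\mu\mapsto Q_{t-1}\cdot\mu$ on $S'$. Thus $q_{t-1}\cdot(\mu_t-s')\le0$. It follows that $|q_t|^2\le Ct+2M_t$, where $M_t=\sum_{i\le t}q_{i-1}\cdot(y_i-\mu_i)$ is a martingale. Hence $\E|q_t|^2\le Ct$, and then $\E M_N^2\le CN^2$. By Doob's inequality, $X=\max_{t\le N}|q_t|$ satisfies $\E X^2\le CN$.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
By enlarging $C$, we may assume that $n$ is so large that $\psi/\sqrt n\le n^{-1/6}\le\ud/4$ and $\tau\le3n/4$. In the first phase $A_t+\sigma(V_t)\le\tau d+\psi\sqrt n\one\le nd$, so the guard does not act.

Consider the second phase without the guard, and let $B=\max_t|Q_t|$. Lemma~\ref{lem:basic}(a) and (c) give $\E B\le Cn/\sqrt\tau$. Put $B'=B+\psi\sqrt B+2\psi\sqrt\tau$. At time $t=\tau+h$,
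\begin{align*}
A_{tj}+\psi_j\sqrt{V_{tj}}
&\le\tau d_j+h\hat\alpha_j+\psi_j\sqrt{n\hat u_j}+B+\psi\sqrt B+\psi\sqrt\tau\\
&\le td_j+h\,e(\hat s)+(n-h)\psi/\sqrt n+B+\psi\sqrt B+\psi\sqrt\tau\\
&\le td_j+(n-\tau)e(\hat s)+(n-t)\ud/2+B'.
\end{align*}
The guard can first act at $t$ only if $(n-t)\ud/2<(n-\tau)e(\hat s)+B'$, and it then costs at most $n-t+1$. The guarded revenue therefore satisfies
\begin{equation}\label{eq:rev1}
R_n\ge R_\tau+(n-\tau)\Psi(\hat s)-CB'-1.
\end{equation}

The average of an offline optimal solution belongs to the empirical set of all $n$ requests, and it has $e=0$. Moreover,
\[
|\Psi(s)-\Psi(s')|\le C|s-s'|+C\psi\sqrt{|s-s'|/n}\le C\big(|s-s'|+\psi^2/n\big).
\]
The two empirical sets are within $\delta_\tau+\delta_n$ of each other. Hence
\[
\Psi(\hat s)\ge\OPT_n/n-C(\delta_\tau+\delta_n+\psi^2/n).
\]
By Lemma~\ref{lem:basic}(b) and Proposition~\ref{prop}, $\E R_\tau\ge(\tau/n)\E\,\OPT_n-C\sqrt\tau$. Substituting in \eqref{eq:rev1} and using $\psi\sqrt B\le\psi^2+B$, we obtain
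\[
\Reg_n\le C\big(n/\sqrt\tau+\psi\sqrt\tau+\psi^2\big)\le C\sqrt{n(1+\psi)},
\]
since $\psi^2\le\sqrt{n\psi}$ when $\psi\le n^{1/3}$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
A feasible policy has $\OPT_n\ge R_n$ on every input. It is enough to find a loss of the stated size with probability bounded below.

\paragraph{The case $\psi\ge640$.} Use the requests \eqref{eq:example}, in the original units. Note that $8\psi\le\sqrt n$. Let $n_1,n_2$ be the type counts and $\nu=n_2-n_1$. Suppose that a feasible solution rejects $N_0$ requests and uses mode $i$ on $N_i$ requests. For $p\in\{(4,3),(3,4)\}$, every scheme has $c-p\cdot a\le5-p_\omega$, and $5-p_\omega\ge1$. Weak duality at these prices gives
\begin{equation}\label{eq:two}
\begin{aligned}
R_n&\le\tfrac{17}2n+\tfrac\nu2-N_0-\psi\big(4\sqrt{N_1}+3\sqrt{N_2}\big),\\
R_n&\le\tfrac{17}2n-\tfrac\nu2-N_0-\psi\big(3\sqrt{N_1}+4\sqrt{N_2}\big).
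\end{aligned}
\end{equation}
Suppose $0<|\nu|\le\psi\sqrt n$. Serving every request in mode $1$ leaves the capacities $\ell_1=n_2-\psi\sqrt n$ and $\ell_2=n_1$ for extra consumption, with $0\le\ell_1\le\ell_2\le n$. They yield the extra revenue $4\lfloor\ell_1\rfloor+3\ell_2$. Mode $2$ is symmetric, so
\[
\OPT_n\ge\tfrac{17}2n+\tfrac{|\nu|}2-4\psi\sqrt n-4.
\]
Call mode $2$ \emph{wrong} if $\nu>0$, and mode $1$ wrong if $\nu<0$. Let $N_{\rm w}$ be the number of uses of the wrong mode. Apply the line of \eqref{eq:two} in which $4$ multiplies the larger square root. We have $4\sqrt x+3\sqrt y\ge4\sqrt{x+y}+\sqrt y$ for $x\ge y\ge0$, and $\sqrt{n-N_0}\ge\sqrt n-N_0/\sqrt n$. Therefore
\begin{equation}\label{eq:loss}
\OPT_n-R_n+4\ge N_0/2+\min\big\{\psi\sqrt{N_{\rm w}},\,|\nu|\big\}.
\end{equation}

Under $\cP_\pm$, let type $2$ have probability $\frac12\pm\Delta$, where $\Delta=\frac18\sqrt{\psi/n}$. By Chebyshev's inequality, $\pm\nu\in[\frac18\sqrt{n\psi},\frac38\sqrt{n\psi}]$ with probability at least $1-64/\psi\ge0.9$.

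Put $\tau=\lfloor n/\psi\rfloor$. The relative entropy between the two laws of the first $\tau$ requests is at most $16\Delta^2\tau\le\frac14$. By Pinsker's inequality, their total variation distance is below $0.36$. Let $\mathcal A$ be the event that mode $2$ is used at least as often as mode $1$ in these rounds. Then $\Prob_+(\mathcal A)+\Prob_-(\mathcal A^c)\ge0.64$.

Under one of the two laws, with probability at least $0.22$, the number $\nu$ thus lies in the stated range and the wrong mode accounts for at least half of the acceptances in the first $\tau$ rounds. In that event $N_0\ge\tau/2$ or $N_{\rm w}\ge\tau/4$. Since $\tau\ge n/(2\psi)\ge\frac12\sqrt{n\psi}$, the right side of \eqref{eq:loss} is at least $\frac18\sqrt{n\psi}$.

\paragraph{The case $\psi<640$.} An $\Omega(\sqrt n)$ bound suffices, and we use the idea of \cite[Lemma 1]{ag}. Each request has one nonzero scheme, with $a=(1,0)$ and $v=0$. Its revenue is $1,\frac23,\frac13$ with probabilities $\frac12-n^{-1/2}$, $2n^{-1/2}$, $\frac12-n^{-1/2}$. Call these requests high, middle and low. At most $\lfloor n/2\rfloor$ requests can be served.

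For large $n$, with probability at least $\frac12$, the first $\lfloor n/2\rfloor$ requests include at least $\sqrt n/2$ middle ones and at least $n/4-2\sqrt n$ of each other kind. Fix such a history. By the central limit theorem, each of the events ``at least $n/2$ high requests in total'' and ``at least $n/2$ low requests in total'' has conditional probability bounded below. On the first event, every accepted middle request costs $\frac13$. On the second, every rejected middle request costs $\frac13$. The policy has already accepted at least $\sqrt n/4$ middle requests or rejected at least that many, which proves the bound.\qed

\section{Proof of Theorem~\ref{thm:constant}}\label{app:constant}
Here $C$ may depend on $\psi$, but not on $\cP$, $K$ or $n$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ with $\cP$ and $K$ fixed. The function $H$ depends on $z$ only through $\Pi z$, and
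\begin{equation}\label{eq:Hlip}
|H(z,u)-H(z',u')|\le C|\Pi(z-z')|+C|u-u'|^{1/2}.
\end{equation}
In particular $|G_K|\le C$. The theorem follows from three lemmas.

\begin{lemma}\label{lem:alg}
Algorithm~\ref{alg2} satisfies $\E R_n\ge nF^*+\sqrt n\,(G_K-C/\sqrt K-o(1))$.
\end{lemma}
\begin{proof}
The leftover requests affect the claim by at most $K+1$, so take $n=(K+2)N$. Let $\delta$ be the error $\delta_N$ of block $0$. Both $\Lambda$ and $\hat\Lambda$ lie in $\{p\ge0:p\cdot d\le2\}$, where $|\hat D-D|\le C\delta$. By \eqref{eq:face} and \eqref{eq:adm}, every sequence that is admissible for some $p\in\hat\Lambda$ has
\begin{equation}\label{eq:rbar}
\bar r=\hat D(p)-p\cdot(d-\bar\alpha)\ge F^*-C(\delta+\rho).
\end{equation}
For such a sequence, put $w_j=(d_j-\bar\alpha_j)^+$ if $p_j=0$, and $w_j=0$ otherwise. Then
\begin{equation}\label{eq:w}
w\ge0,\qquad p\cdot w=0,\qquad |d-w-\bar\alpha|_\infty\le\rho.
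\end{equation}

\emph{Step 1: the guard and inaccurate samples.}
Run blocks $0,\dots,K$ without the guard. Let $(R',A',V')$ be the totals of blocks $1,\dots,K$. The chosen targets are always admissible for $\hat p$. Apply Lemma~\ref{lem:basic}(c) to each block, conditionally on its past. Every partial sum over these blocks is then within $T\delta+X$ of the corresponding sum of targets, where $\E[X^2\mid\text{block }0]\le CK^2N$. With $w$ from \eqref{eq:w} for the chosen targets, define
\[
Y=T(\delta+\rho)+X+\psi\sqrt n,\qquad g=d-w-A'/T,\qquad b=Tg-\sigma(V')-\psi\sqrt{2N}\,\one .
\]
Then $\E Y^2\le CK^3n$, $T|g|_\infty\le Y$ and $|b|_\infty\le2Y$. Since $A_N\le Nd$, subadditivity of $\sigma$ gives $\beta\ge d+b/N$. By \eqref{eq:adm}, $A_t+\sigma(V_t)\le(K+1)Nd+Y\one$ up to the end of block $K$.

On the event $\mathcal E=\{Y\le N\ud/4\}$, the guard therefore does not act up to that time, and $\beta\ge d+b/N\ge d/2$. By the definition of $\beta$, it does not act in the last block either. We have $\Prob(\mathcal E^c)\le CK^4/N$, and the same bound holds conditionally on any block $0$ with $\delta\le\rho$. All totals are at most $Cn$ in size, so $\mathcal E^c$ changes their expectations by at most $CK^5$.

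Put $\Theta=R'+NF(\beta)-(K+1)NF^*$ on $\mathcal E$, and $\Theta=0$ elsewhere. Lemma~\ref{lem:basic}(b), applied to the first and last blocks, gives
\begin{equation}\label{eq:theta}
\E R_n\ge nF^*+\E\Theta-C\sqrt N-CK^5.
\end{equation}
By \eqref{eq:rbar} and the inequality $F(\theta d)\ge\theta F^*$ for $0<\theta\le1$, we have $\Theta\ge-CY$. Lemma~\ref{lem:basic}(a) gives $\Prob(\delta>\rho)\le C/K^4$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:bad}
\E[\Theta;\ \delta>\rho]\ge-C\sqrt{n/K}.
\end{equation}

\emph{Step 2: good samples.}
If $\delta\le\rho$ and $n$ is large, then
\begin{equation}\label{eq:level}
\Lambda\subseteq\hat\Lambda\subseteq\{p\ge0:D(p)\le F^*+2N^{-1/4}\}.
\end{equation}
Hence $d_H(\hat\Lambda,\Lambda)$ and $|\tilde p-p^\circ|$ are bounded by some deterministic $\theta_n\to0$. For each $\xi$, the inclusion $I(p,\xi)\subseteq I(p^\circ,\xi)$ holds for all $p$ near $p^\circ$. So the expected fraction of requests in block $0$ for which it fails at some $p$ with $|p-p^\circ|\le\theta_n$ tends to $0$. By Proposition~\ref{prop} and the law of large numbers, there are $\epsilon_n\to0$ with
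\[
\Prob\big(\delta\le\rho,\ \|\Pi\hat\Sigma\Pi-\Sigma\|>\epsilon_n\big)\to0.
\]
This event contributes at least $-o(\sqrt n)$ to $\E\Theta$, again by Cauchy--Schwarz.

Call block $0$ \emph{good} if $\delta\le\rho$ and $\|\Pi\hat\Sigma\Pi-\Sigma\|\le\epsilon_n$. We will show that, uniformly over good blocks,
\begin{equation}\label{eq:goal}
\E[\Theta\mid\text{block }0]\ge\sqrt T\,G_K-C\sqrt N-o(\sqrt n).
\end{equation}
Together with \eqref{eq:theta}, \eqref{eq:bad}, $|G_K|\le C$ and $T/n=K/(K+2)$, this proves the lemma.

It suffices to prove \eqref{eq:goal} along an arbitrary sequence of good blocks, one for each $n$. We condition on these blocks from now on, so $\hat p$, $\hat\Lambda$ and $\hat\Sigma$ are deterministic and $\E Y^2\le CK^3n$ still holds. Define the seminorm $\|z\|_*=\max_{p\in\hat\Lambda}|(p-\tilde p)\cdot z|$. Uniformly in $z$ and $u\in[0,1]^m$,
\begin{equation}\label{eq:semi}
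\|z\|_*\le C|\Pi z|+C\theta_n|z|,\qquad|\hat H(z,u)-H(z,u)|\le C\theta_n(1+|z|).
\end{equation}

\emph{Step 3: the selected price.} We claim that
\begin{equation}\label{eq:price}
\hat p\to p^\circ\qquad\text{and}\qquad\hat G(\hat p)\to G_K .
\end{equation}
Take any plan. Since $\bar s\in S^*$, \eqref{eq:face} shows that every $s_i$ lies in $S(p^\circ)$, and that $\bar\alpha_j=d_j$ when $p_j^\circ>0$. Replace each $s_i$ by its nearest point in $\hat S(p^\circ)$. This moves it by at most $\rho$, so the new sequence is admissible for $p^\circ$. Since $\Pi\hat\Sigma\Pi\to\Sigma$, we can generate $\hat\gamma_i\sim N(0,\hat\Sigma/K)$ from $\gamma_i$ and fresh randomness so that $\E|\Pi\hat\gamma_i-\gamma_i|\to0$. By backward induction in \eqref{eq:dp}, the expected terminal payoff of this strategy is at most $\hat G(p^\circ)$. Now \eqref{eq:Hlip} and \eqref{eq:semi} give $\liminf\hat G(p^\circ)\ge G_K$.

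Conversely, take any $p_n\in\hat\Lambda$ with $\hat G(p_n)$ finite, and follow an optimal strategy of \eqref{eq:dp}. The laws of $(s_i,\Pi\hat\gamma_i)_{i\le K}$ are tight. Every weak limit is a plan. Indeed, independence passes to the limit, and $\hat S\to S$. The capacity conditions follow from \eqref{eq:adm}, and then $\bar r=F^*$ follows from \eqref{eq:rbar}. The payoffs are bounded in $L^2$, so by \eqref{eq:semi} their means converge to the value of that plan. Hence $\limsup\sup_{p\in\hat\Lambda}\hat G(p)\le G_K$.

The choice of $\hat p$ gives $\hat G(\hat p)-|\hat p-\tilde p|\ge\hat G(p^\circ)-\theta_n-1/n$. The two bounds now imply \eqref{eq:price}.

\emph{Step 4: small subgradients reveal the fluctuation.}
Let $\mathcal B$ be one of the blocks $1,\dots,K$, or their union. Let $D_{\mathcal B}$ and $\zeta_{\mathcal B}$ be the averages of $\phi(\cdot,\xi_t)$ and $\zeta(\xi_t)$ over $\mathcal B$. Suppose that $f$ is a random subgradient at $\hat p$ of $D_{\mathcal B}$ on $\mathbb R^m_+$, with $\E|f|=O(n^{-1/2})$. The function
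\[
\ell(p)=D_{\mathcal B}(p)-D_{\mathcal B}(\hat p)-f\cdot(p-\hat p)
\]
is nonnegative on $\mathbb R_+^m$. By Proposition~\ref{prop}, it is affine on $\Lambda$ with slope $\zeta_{\mathcal B}-\Pi f$. Let $\kappa>0$ be the radius of a ball of $L$ about $0$ contained in $\Lambda-p^\circ$. Then $\kappa|\zeta_{\mathcal B}-\Pi f|\le\ell(p^\circ)$. Since $D(\hat p)\ge D(p^\circ)$, we have $\E\ell(p^\circ)\le|\hat p-p^\circ|\,\E|f|$. Thus
\begin{equation}\label{eq:reveal}
\E|\Pi f-\zeta_{\mathcal B}|=o(n^{-1/2}).
\end{equation}

Let $S_{\mathcal B}(\hat p)$ be the empirical version of $S(\hat p)$ on $\mathcal B$. If $s\in S_{\mathcal B}(\hat p)$, $w\ge0$ and $\hat p\cdot w=0$, then $d-w-\alpha$ is a subgradient at $\hat p$. This is because $D_{\mathcal B}(p)\ge r+p\cdot(d-w-\alpha)$ for $p\ge0$, with equality at $\hat p$. We apply this observation twice.

First let $\mathcal B$ be block $i$, with sampling error $\delta^{(i)}$. The mean of any sequence admissible for $\hat p$ is within $\delta+\delta^{(i)}$ of $S_{\mathcal B}(\hat p)$. By \eqref{eq:w}, $|g_i|\le C\rho+\delta^{(i)}$, so \eqref{eq:reveal} applies to $g_i$. Let $Z_i$ be $T^{-1/2}$ times the sum of $\zeta(\xi_t)$ over blocks $1,\dots,i$. Then $\E|\hat Z_i|\le CK^{3/2}$ and $\E|\Pi\hat Z_i-Z_i|\to0$. By \eqref{eq:semi},
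\begin{equation}\label{eq:signal}
\E\|\hat Z_i-Z_i\|_*\to0.
\end{equation}

Next let $\mathcal B$ be the union of the $K$ blocks. All choices there lie in $I(\hat p,\xi_t)$. So the vector $g$ of Step 1 is a subgradient, and $R'=TD_{\mathcal B}(\hat p)-T\hat p\cdot g$. Since $T|g|_\infty\le Y$, \eqref{eq:price} and \eqref{eq:reveal} give
\begin{equation}\label{eq:main}
\E|\sqrt T\,\Pi g-Z_K|\to0,\qquad \E[R'+Tp^\circ\cdot g]\ge TF^*-o(\sqrt n).
\end{equation}

\emph{Step 5: following the dynamic program.}
Write $J_i=J_i^{\hat p}$. When finite, $J_i(\cdot,s_{\le i})$ is $1$-Lipschitz for $\|\cdot\|_*$, because $\hat H$ is and \eqref{eq:dp} preserves this property. The increment $Z_i-Z_{i-1}$ is independent of the earlier blocks and of $s_i$. By the central limit theorem, bounded second moments and \eqref{eq:semi}, it can be coupled with $\hat\gamma$, independently of that past, so that $\E\|Z_i-Z_{i-1}-\hat\gamma\|_*\to0$. Using \eqref{eq:signal} twice,
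\begin{align*}
\E J_i(Z_i,s_{\le i})&\ge\E J_i(\hat Z_{i-1}+\hat\gamma,s_{\le i})-o(1)\\
&=\E J_{i-1}(\hat Z_{i-1},s_{<i})-o(1)\ \ge\ \E J_{i-1}(Z_{i-1},s_{<i})-o(1).
\end{align*}
Summing over $i$ and using \eqref{eq:semi} and \eqref{eq:price}, we get
\begin{equation}\label{eq:value}
\E H(Z_K,\bar u)\ge G_K-o(1).
\end{equation}

\emph{Step 6: the last block.}
On $\mathcal E$, monotonicity of $F$ and \eqref{eq:dir} give
\[
NF(\beta)\ge NF^*+\min_{p\in\Lambda}p\cdot b-|b|\,\chi(|b|/N),
\]
where $\chi$ is bounded and $\chi(x)\to0$ as $x\to0$. Since $\E|b|^2=O(n)$, the last term has mean $o(\sqrt n)$. By the definitions of $b$ and $H$,
\[
\min_{p\in\Lambda}p\cdot b\ge Tp^\circ\cdot g+\sqrt T\,H(\sqrt Tg,V'/T)-C\sqrt N.
\]
Finally, $\E|V'/T-\bar u|\le\E Y/T\to0$. Adding $R'$ and using \eqref{eq:Hlip}, \eqref{eq:main} and \eqref{eq:value} proves \eqref{eq:goal}.
\end{proof}

Let $\mathcal V_n$ be the supremum of $\E R_n$ over feasible policies that know $\cP$.

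\begin{lemma}\label{lem:online}
For every $K\ge2$, $\mathcal V_n\le nF^*+\sqrt n\,(G_K+C/\sqrt K+o(1))$.
\end{lemma}
\begin{proof}
Take policies whose expected revenue is within $1$ of $\mathcal V_n$. By Lemma~\ref{lem:alg} and Proposition~\ref{prop}, $\E R_n/n\to F^*$. Split the horizon into $K-1$ blocks whose lengths differ by at most one. Let $s'_i$ be the average chosen vector in block $i$, and let $z_i$ be $n^{-1/2}$ times the sum of $\zeta(\xi_t)$ over that block. Pass to a subsequence that attains $\limsup(\mathcal V_n-nF^*)/\sqrt n$ and along which $(s'_i,z_i)_{i<K}$ converges in law. We use the same letters for the limit.

In the limit, $z_i\sim N(0,\Sigma/(K-1))$ is independent of $(s'_h,z_h)_{h<i}$. Lemma~\ref{lem:basic}(a) gives $s'_i\in S$, and \eqref{eq:prefix} gives $\sum_{i\le h}\alpha'_i\le(K-1)d$ for all $h$. The average $\bar s'$ of the $s_i'$ thus has $\bar r'\le F^*$. Since $\E\bar r'=F^*$, we have $\bar s'\in S^*$ almost surely. By \eqref{eq:path} and uniform integrability,
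\[
\limsup_n\frac{\mathcal V_n-nF^*}{\sqrt n}\le\E H\Big(\sum_{i<K}z_i,\ \bar u'\Big).
\]
The vector $s'_i$ may depend on $z_i$, so we delay it by one stage. Fix $s_1\in S^*$. For $i<K$, set $s_{i+1}=s'_i$ and $\gamma_i=\sqrt{(K-1)/K}\,z_i$. Let $\gamma_K\sim N(0,\Sigma/K)$ be independent of everything else. This is a $K$-stage plan, with $|\bar u-\bar u'|\le C/K$ and $\E|Z-\sum_iz_i|\le C/\sqrt K$. The claim follows from \eqref{eq:Hlip}.
\end{proof}

\begin{lemma}\label{lem:offline}
$\E\,\OPT_n=nF^*+\sqrt n\,(\Goff+o(1))$.
\end{lemma}
\begin{proof}
Hats now refer to all $n$ requests. As in the previous proof, every weak limit of the average chosen vector of an offline optimum lies in $S^*$. The upper bound follows from \eqref{eq:path}, the central limit theorem and uniform integrability.

For the lower bound, note that every point of $n\hat S$ is within $C$ of the totals of some integral choices. Indeed, the fractional assignments with these $2m+1$ totals form a polytope. At a vertex at most $2m+1$ requests are split, and we reject them.

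Fix $s=(F^*,\alpha,u)\in S^*$ and $\theta>0$. Take a rule with mean $s$, and let $s'\in\hat S$ be its sample average. Then $s'-s=O_P(n^{-1/2})$. The rule is supported on $I(p^\circ,\xi)$, and $p\cdot\alpha=p\cdot d$ on $\Lambda$. Proposition~\ref{prop} therefore gives
\begin{equation}\label{eq:offid}
r'+p\cdot(\alpha-\alpha')=\hat D(p^\circ)+(p-p^\circ)\cdot W_n/\sqrt n\qquad(p\in\Lambda).
\end{equation}
Put $\lambda=n^{-1/4}$ and $b=(1-\lambda)(\alpha-\alpha')-(\sigma(u)+\theta\one)/\sqrt n$. Then $b/\lambda\to0$ in probability. Let $s''$ be the point of $\hat S$ nearest to an optimal solution of $F(d+b/\lambda)$, and consider $(1-\lambda)s'+\lambda s''\in\hat S$.

The variance vector of this point is $u+o_P(1)$. Its mean consumption is at most
\[
d-(\sigma(u)+\theta\one)/\sqrt n+\lambda\delta_n\one .
\]
After rounding, it is thus feasible for \eqref{eq:ccp} with probability tending to one. By \eqref{eq:dir}, its revenue coordinate is
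\[
(1-\lambda)r'+\lambda F^*+\min_{p\in\Lambda}p\cdot b+o_P(n^{-1/2}).
\]
Together with \eqref{eq:offid}, this yields
\[
\frac{\OPT_n-n\hat D(p^\circ)}{\sqrt n}\ge H(W_n,u)-C\theta-o_P(1).
\]
The bound holds simultaneously for all $u$ in a finite $\theta^2$-net of $U$. By \eqref{eq:Hlip}, we may replace $H(W_n,u)$ by $\max_{u\in U}H(W_n,u)$.

To pass to expectations, take the point of $\hat S$ nearest to $s$, multiply it by $(1-C(\delta_n+n^{-1/2}))^+$, and round. For large enough $C$ the result is feasible, so $\OPT_n\ge nF^*-C(n\delta_n+\sqrt n)$. The negative part of $(\OPT_n-n\hat D(p^\circ))/\sqrt n$ is therefore bounded in $L^2$. We take expectations, use $\E\hat D(p^\circ)=F^*$, and let $n\to\infty$ and then $\theta\to0$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:constant}.}
Put $x_n=(\mathcal V_n-nF^*)/\sqrt n$. By Lemmas~\ref{lem:alg} and~\ref{lem:online}, for every $K\ge2$,
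\[
G_K-C/\sqrt K\le\liminf x_n\le\limsup x_n\le G_K+C/\sqrt K .
\]
So $x_n$ converges to a limit $G$, and $|G_K-G|\le C/\sqrt K$. Part (b) now follows from Lemma~\ref{lem:offline}. Part (a) follows from Lemmas~\ref{lem:alg} and~\ref{lem:offline}.\qed

\section{Proof of Theorem~\ref{thm:zero}}\label{app:zero}
Let $\Delta(z,u)=\max_{u'\in U}H(z,u')-H(z,u)$. This function is continuous and is nonnegative for $u\in U$. Moreover $\Goff-G_K=\inf_{\text{plans}}\E\Delta(Z,\bar u)$. If a common maximizer $u$ exists, a plan that repeats a corresponding point of $S^*$ shows that $\Gamma=0$.

Suppose that there is no common maximizer. Each $u\in U$ then has some $z\in\operatorname{range}\Sigma$ with $\Delta(z,u)>0$. By compactness of $U$ and the Lebesgue number lemma, there are $\theta\in(0,1)$ and nonempty relatively open sets $O_1,\dots,O_q\subseteq\operatorname{range}\Sigma$ with the following property. For every $U'\subseteq U$ of diameter at most $\theta$ in the maximum norm, some $j$ satisfies $\Delta\ge\theta$ on $O_j\times U'$.

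Take any $K$-stage plan and put $h=\lceil(1-\theta)K\rceil$. Given the first $h$ stages, $\bar u$ lies in a known cube of side $(K-h)/K\le\theta$. These stages therefore determine a suitable index $j$. The later Gaussian increments are independent of them, so
\[
\E\Delta(Z,\bar u)\ge\theta\,\E\min_j\Prob(Z\in O_j\mid\gamma_1+\dots+\gamma_h).
\]
The right side does not depend on the plan. As $K\to\infty$, it tends to $\theta\,\E\min_j\Prob(B_1\in O_j\mid B_{1-\theta})$, where $B$ is a Brownian motion with covariance $\Sigma$. This limit is positive, because $N(0,\theta\Sigma)$ has full support in the range of $\Sigma$. Hence $\Gamma>0$.

In case (a), $\Sigma=0$. In case (b), $H$ depends on at most one coordinate of $u$ and is nonincreasing in it, so a minimizer of that coordinate on $U$ is a common maximizer. In case (c), $I(p^\circ,\xi)$ is almost surely a single scheme, so $S(p^\circ)$ and $U$ are single points.\qed

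\section{Proof of Theorem~\ref{thm:generic}}\label{app:generic}
The function $F$ is concave. By Alexandrov's theorem \cite[Section 6.4]{eg}, it has a second-order Taylor expansion at almost every $d>0$. Fix such a $d$. Then $\Lambda=\{p^\circ\}$, and for some $M$ and all $|z|_\infty\le\ud/2$,
\begin{equation}\label{eq:quad}
F(d+z)\ge F^*+p^\circ\cdot z-M|z|^2.
\end{equation}
Also $\Pi=0$ and $\Sigma=0$, so $G_K=\Goff$ for all $K$, attained by a constant plan.

Put $\eta=N^{-1/8}$. Weak duality gives $F(d+z)\le D(p)+p\cdot z$ for $p\ge0$. Taking $z=\eta(p^\circ-p)/|p^\circ-p|$ in \eqref{eq:quad}, we see for large $n$ that
\[
D(p)\le F^*+2N^{-1/4}\quad\Longrightarrow\quad|p-p^\circ|\le(M+2)\eta .
\]

We now quantify the errors in the proof of Lemma~\ref{lem:alg}. Write $O^*(\cdot)$ for a bound up to a fixed power of $K$ and a constant depending on the instance. Step 1 is already explicit in $K$. Since $\rho=o(N^{-1/4})$, the inclusions \eqref{eq:level} still hold. Every block $0$ with $\delta\le\rho$ is good, and on such a block $\theta_n$ and $|\hat p-p^\circ|$ are $O(\eta)$. The remaining steps give the following bounds.
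\begin{itemize}
\item The first part of Step 3, applied to the optimal constant plan, and the choice of $\hat p$ give $\hat G(\hat p)\ge\Goff-O(\eta+\sqrt\rho)$. The compactness argument is not needed.
\item In Step 4, $Z_i=0$, and \eqref{eq:semi} gives $\E\|\hat Z_i\|_*=O^*(\eta)$. The revenue error in \eqref{eq:main} is at most $T|\hat p-p^\circ|\,\E|g|=O^*(\eta\sqrt n)$.
\item In Step 5, $\E\|\hat\gamma\|_*=O(\eta)$. The total error in \eqref{eq:value} is therefore $O^*(\eta)$.
\item In Step 6, \eqref{eq:quad} bounds the expansion error by $M\E|b|^2/N=O^*(1)$. Replacing $V'/T$ by $\bar u$ costs $O^*(n^{1/4})$.
\end{itemize}
Consequently,
\[
\E R_n\ge nF^*+\sqrt n\,\big(\Goff-C/\sqrt K-O^*(\eta)\big).
\]
For $K=2+\lceil\log n\rceil$, both error terms tend to zero. Lemma~\ref{lem:offline} then gives $\Reg_n=o(\sqrt n)$.\qed

\end{document}
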